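\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{pf}{\par\emph{Proof\/}: }{\hfill$\blacksquare$\par\medskip}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\SF}{\cS_{\cF}}
\newcommand{\GF}{\cG_{\cF}}
\newcommand{\st}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Determination of the Shannon Cover of an Irreducible Constraint with One Forbidden Word}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The construction of Crochemore, Mignosi and Restivo (CMR) turns a finite list of forbidden words into a deterministic presentation of the constrained system that they define. Manada and Kashyap showed that, for an irreducible system with one forbidden word, this presentation is the Shannon cover. We prove their theorem in a few lines, with no failure function and no case analysis on the forbidden word: a long run of a symbol that begins no forbidden word always ends at the initial state, and irreducibility of the system lets every state read such a run. The same argument applies to an irreducible system with two forbidden words of equal length, provided that some symbol begins neither word, as is always so over three or more symbols. Under these assumptions we also find the exact number of states of the Shannon cover, which Manada and Kashyap left open.
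\end{abstract}

\section{Introduction}

Encoders for constrained channels are built from labeled graphs that describe the constraint, and smaller graphs tend to give simpler encoders \cite{MRS}. When the constraint is given by forbidden words, one such graph is the automaton of Crochemore, Mignosi and Restivo \cite{CMR}, which records how much of a forbidden word has just been read. This paper concerns the question of when that graph is as small as possible.

We use the terminology of \cite{MK06,MRS}. Let $\cG$ be a finite directed graph whose edges carry labels from a finite alphabet $\Sigma$. Its vertices are called \emph{states}. The labels of its finite paths form a \emph{constrained system} $\cS$, of which $\cG$ is a \emph{presentation}. The graph is \emph{deterministic} if no two edges leaving a state have the same label, and \emph{irreducible} if every state can be reached from every other. The system $\cS$ is \emph{irreducible} if for all $u,y\in\cS$ there is a word $v$ with $uvy\in\cS$. A \emph{Shannon cover} of $\cS$ is a deterministic presentation with the fewest states.

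The \emph{follower set} $F(s)$ of a state $s$ consists of the labels of the paths that start at $s$. Two states are \emph{equivalent} if their follower sets coincide, and a graph without distinct equivalent states is \emph{follower-separated}. The only result that we quote is the following textbook criterion \cite[Section~2.6]{MRS}, \cite[Section~3.3]{LM}, on which \cite{MK06} also relies.

\begin{fact}\label{fact}
An irreducible constrained system has a unique Shannon cover up to isomorphism. It is obtained from any irreducible deterministic presentation by merging equivalent states. In particular, an irreducible, deterministic, follower-separated presentation is the Shannon cover.
\end{fact}

The main theorem of Manada and Kashyap \cite[Theorem~4.1]{MK06} says that the CMR presentation of an irreducible system with one forbidden word is its Shannon cover. The work lies in showing that the presentation is irreducible, and we know of three proofs. The one in \cite{MK06} uses lemmas on the failure function, treats binary and larger alphabets separately, and divides the binary words into three families and two exceptions. Gusev, Maslennikova and Pribavkina \cite[Section~3.2]{GMP} give a shorter argument for the binary alphabet, in which a path back to the initial state is chosen in three cases, according to the state and the forbidden word. Chandgotia, Marcus, Richey and Wu \cite[Proposition~3.5]{CMRW} treat a slight variant of the graph, again separating the alphabet sizes, by an extremal argument on backward edges.

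All three proofs determine the exceptional words for which the graph is reducible. The theorem does not require this. Its hypothesis, applied to one well-chosen word, already supplies a path from each state to the initial state (Lemma~\ref{lem:irr}). The ingredients of this observation are familiar. Steering a path by means of a synchronizing word is a standard device \cite[Section~3.3]{LM}, and a symbol that begins no forbidden word was used by Manada and Kashyap in \cite[Corollary~III.2]{MK08} to obtain a fixed point of a shift. Our contribution to the one-word theorem is to notice that these two ideas replace the whole analysis of the graph.

Section~II recalls the CMR construction, and Section~III proves two lemmas about it. Section~IV deduces the one-word theorem. Section~V treats two forbidden words of equal length. For irreducible systems in which some symbol begins neither word, it gives the exact size of the Shannon cover, and it recovers the two-word theorems of \cite{MK06} for irreducible systems. Those theorems appear in \cite{MK06} without proof or with a sketch, and we have not seen the full version announced there.

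\section{The CMR Construction}

Throughout, $\cF\subseteq\Sigma^n$ is a non-empty set of \emph{forbidden words} of a common length $n\ge1$, and $\SF$ is the set of words having no subword in $\cF$. We write $\ell(u)$ for the length of $u$ and $\epsilon$ for the empty word. Every word shorter than $n$ lies in $\SF$.

For a word $u$, let $\st{u}$ be the longest suffix of $u$, possibly empty, that is a prefix of a forbidden word. The states of the \emph{CMR presentation} $\GF$ are the proper prefixes of the forbidden words, including the \emph{initial state} $\epsilon$. For each state $u$ and each $a\in\Sigma$ with $ua\notin\cF$, there is one edge labeled $a$ from $u$ to $\st{ua}$. This is the graph $\GF$ of \cite{MK06}, and it is plainly deterministic. Its basic property is known \cite{CMR}; we include the proof.

\begin{lemma}\label{lem:path}
A path labeled $y$ starts at the state $u$ iff $uy\in\SF$. That path ends at $\st{uy}$.
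\end{lemma}

\begin{pf}
This is clear for $y=\epsilon$. Assume it for $y$, and let $a\in\Sigma$. If $uy\notin\SF$, then $uya\notin\SF$ and there is no path labeled $ya$. Otherwise the path labeled $y$ ends at $v=\st{uy}$. If a suffix $sa$ of $uya$ is a prefix of a forbidden word, then so is $s$, and hence $s$ is a suffix of $v$. Therefore $\st{uya}=\st{va}$, and $uya\notin\SF$ iff $va\in\cF$. This is the claim for $ya$.
\end{pf}

Thus $\GF$ presents $\SF$, each state $u$ is reached from $\epsilon$ by the path labeled $u$, and
$$F(u)=\{y:\ uy\in\SF\}.$$

\section{Two Properties of $\GF$}

Fact~\ref{fact} asks for irreducibility and follower separation, and one lemma serves for each. The first is the key step of the paper.

\begin{lemma}\label{lem:irr}
Suppose that some symbol $b$ begins no forbidden word. If $\SF$ is irreducible, then so is $\GF$.
\end{lemma}

\begin{pf}
It suffices to find a path from any state $u$ to $\epsilon$. The words $u$ and $b^{n-1}$ lie in $\SF$, so $uvb^{n-1}\in\SF$ for some $v$. By Lemma~\ref{lem:path}, there is a path from $u$ to the state $\st{uvb^{n-1}}$. This state is shorter than $n$, so it is a power of $b$. As no forbidden word begins with $b$, it is $\epsilon$.
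\end{pf}

The second is the usual argument for the minimality of a string-matching automaton. Its last assertion is \cite[Lemma~3.6]{MK06}.

\begin{lemma}\label{lem:len}
For a state $u$, the shortest words outside $F(u)$ are the words $r$ with $ur\in\cF$. Hence equivalent states have the same length.
\end{lemma}

\begin{pf}
Such words $r$ exist, and they have length $n-\ell(u)$. Any $y$ with $uy\notin\SF$ has length at least $n-\ell(u)$, with equality only if $uy\in\cF$.
\end{pf}

\section{One Forbidden Word}

\begin{theorem}[{\cite[Theorem~4.1]{MK06}}]\label{thm:one}
Let $\cF=\{w\}$, where $w\in\Sigma^n$ and $n\ge1$. If $\SF$ is irreducible, then its Shannon cover is $\GF$.
\end{theorem}

\begin{pf}
If $|\Sigma|=1$, then $\SF$ is finite, so irreducibility forces $n=1$ and $\GF$ has a single state. Otherwise some symbol does not begin $w$, and $\GF$ is irreducible by Lemma~\ref{lem:irr}. Its states have distinct lengths, so it is follower-separated by Lemma~\ref{lem:len}. Now apply Fact~\ref{fact}.
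\end{pf}

This completes the proof of the main theorem. The rest of the section consists of two supplements, neither of which was used above.

\medskip
\emph{Remark\/}: The minimality of $\GF$ can be checked without Fact~\ref{fact}, by a standard argument. Let $\SF$ be irreducible, let $b$ be as in Lemma~\ref{lem:irr}, and let $\cH$ be any deterministic presentation of $\SF$. For $x\in\SF$, let $T(x)\ne\emptyset$ be the set of end states of the paths in $\cH$ labeled $x$. If $xy\in\SF$, then $|T(xy)|\le|T(x)|$, with equality only if $y$ can be read from every state of $T(x)$. Choose $x$ with $|T(x)|$ least. After extending $x$, we may assume that it ends in $b^{n-1}$. Then $xy\in\SF$ for all $y\in\SF$, so any $s\in T(x)$ has follower set $\SF$. For each state $u$ of $\GF$, reading $u$ from $s$ therefore leads to a state of $\cH$ with follower set $F(u)$. So $\cH$ has at least as many states as $\GF$ has follower sets.

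\medskip
The earlier proofs also show which words $w$ satisfy the hypothesis of Theorem~\ref{thm:one}. That list can be obtained without looking at the graph. The connecting words below are essentially those used, for another purpose, in the proof of \cite[Theorem~1]{GMP}.

\begin{proposition}[\cite{MK06,GMP,CMRW}]\label{prop:list}
Let $|\Sigma|\ge2$ and $\cF=\{w\}$. Then $\SF$ is reducible iff $n\ge2$ and, for some naming of the symbols, $\Sigma=\{a,b\}$ and $w\in\{ab^{n-1},a^{n-1}b\}$.
\end{proposition}

\begin{pf}
In the listed cases, every word $avb^{n-1}$, respectively $a^{n-1}vb$, contains $w$, so $\SF$ is reducible.

In the other cases, take a symbol $a$ that does not end $w$ and a symbol $b$ that does not begin $w$. It suffices to find $z\in\SF$ with prefix $a^{n-1}$ and suffix $b^{n-1}$. Indeed, no occurrence of $w$ can then cross either end of $z$, so $uzy\in\SF$ for all $u,y\in\SF$.

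If we can choose $a=b$, take $z=a^{n-1}$. If not, then $\Sigma=\{a,b\}$, and $w$ begins with $a$ and ends with $b$. Take $z=a^{n-1}b^{n-1}$ unless $w=a^ib^j$. In that event $i,j\ge2$, and we take $z=a^{n-1}bab^{n-1}$, which avoids $aabb$.
\end{pf}

\section{Two Forbidden Words}

Now let $\cF=\{w_1,w_2\}$, where $w_1\ne w_2$ both have length $n$. If $|\Sigma|\ge3$, then some symbol begins neither word, so Lemma~\ref{lem:irr} gives the next theorem at once.

\begin{theorem}[{\cite[Theorem~5.1]{MK06}}]\label{thm:twoirr}
If $|\Sigma|\ge3$ and $\SF$ is irreducible, then $\GF$ is irreducible.
\end{theorem}

It remains to find the equivalent states. Let $\rho$ and $\sigma$ be the lengths of the longest common prefix and the longest common suffix of $w_1$ and $w_2$. Number the positions in a word from $1$, so that $d=n-\sigma$ is the last position at which $w_1$ and $w_2$ differ. Call the length of a state its \emph{level}. There is one state at each level $l\le\rho$ and there are two at each level $\rho<l<n$, for a total of $2n-\rho-1$. By Lemma~\ref{lem:len}, distinct states can be equivalent only if they form one of these pairs.

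For $i,j\in\{1,2\}$ and $1\le k\le d$, the \emph{alignment} $(i,j,k)$ places $w_j$ under $w_i$, starting at position $k$. Its \emph{break} is the first position of $w_i$ at which the two rows disagree, if there is one. Let
$$\lambda=\text{the largest break of any alignment}.$$
Since $w_1$ and $w_2$ differ at position $d$, one of $(1,1,d)$ and $(2,1,d)$ breaks there. Hence $\lambda$ exists, and
\begin{equation}\label{eq:range}
\rho<d\le\lambda\le n.
\end{equation}
The following theorem needs no assumption on the alphabet or on irreducibility.

\begin{theorem}\label{thm:merge}
For $\rho<l<n$, the two states at level $l$ are equivalent iff $l\ge\lambda$.
\end{theorem}

\begin{pf}
Write $w_i=u_ir_i$ with $\ell(u_i)=l$. By Lemma~\ref{lem:len}, $r_i$ is the only shortest word outside $F(u_i)$. If $l<d$, then $r_1\ne r_2$, so the states are inequivalent, and also $l<\lambda$. Assume therefore that $l\ge d$, and put $r=r_1=r_2$.

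We first note that $l<\lambda$ is equivalent to the following statement.
\begin{itemize}
\item[$(*)$] For some $i$ and some $y$ not beginning with $r$, a forbidden word occurs in $u_iy$ starting at a position $k\le d$.
\end{itemize}
Indeed, suppose that $w_j$ occurs in $u_iy$ starting at $k\le d$. The occurrence extends at least to position $n$. The alignment $(i,j,k)$ agrees through position $l$, and it breaks later exactly when $y$ does not begin with $r$. Conversely, an alignment that breaks after $l$ gives $(*)$, with $y$ the part of $w_j$ lying beyond position $l$.

Suppose that $(*)$ fails, and let $y\notin F(u_1)$. If $y$ begins with $r$, then $u_2y$ contains $w_2$. If not, then $u_1y$ contains a forbidden word starting after position $d$, where $u_1y$ and $u_2y$ agree. In both cases $y\notin F(u_2)$. By symmetry, $F(u_1)=F(u_2)$.

Suppose that $(*)$ holds. Choose an instance with $k$ least, say with $i=1$, and shorten $y$ so that the occurrence is a suffix of $u_1y$. We have $k>1$, since the only forbidden word beginning with $u_1$ is $u_1r$. If $u_2y$ contained a forbidden word, that word would start at or before $k$, for reasons of length, and hence at $k$, by minimality. We would then have two forbidden words whose last difference is at position $d-k+1<d$, which is impossible. So $y\in F(u_2)\setminus F(u_1)$.
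\end{pf}

\begin{corollary}\label{cor:count}
Suppose that $\SF$ is irreducible and that some symbol begins neither $w_1$ nor $w_2$. Then the Shannon cover of $\SF$ arises from $\GF$ by merging the two states at each level $l$ with $\lambda\le l<n$. Its number of states is
$$\nu_\cF=n+\lambda-\rho-1.$$
\end{corollary}

\begin{pf}
By Lemma~\ref{lem:irr} and Fact~\ref{fact}, we have only to merge equivalent states. By Theorem~\ref{thm:merge}, this removes $n-\lambda$ of the $2n-\rho-1$ states.
\end{pf}

Together with (\ref{eq:range}), this gives the bounds
$$2n-\rho-\sigma-1\le\nu_\cF\le2n-\rho-1$$
of \cite[Theorem~5.6]{MK06} for irreducible systems over at least three symbols. For such systems it also supplies the exact value asked for there.

The one family solved exactly in \cite{MK06} is $\cF=\{a^n,z\}$, where $z\ne a^n$ begins with $a$. Here $z=ga^\sigma$, where $g$ has length $d$ and does not end in $a$. Let $Y$ be the set of integers $0\le x<\sigma$ such that $z$ has a prefix $ha^xc$, with $h$ a non-empty proper suffix of $g$ and $c$ a symbol other than $a$. Put $x^*=\max(Y\cup\{\rho-1\})$.

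\begin{corollary}[{\cite[Theorems~5.2 and 5.4]{MK06}}]\label{cor:special}
Let $|\Sigma|\ge3$, and let $\cF=\{a^n,z\}$ be as above. Then $\SF$ is irreducible. If $\rho\ge\sigma$, its Shannon cover is $\GF$. If $\rho<\sigma$, its Shannon cover arises by merging the two states at each level $l\ge d+1+x^*$, and $\nu_\cF=2n-\rho-\sigma+x^*$.
\end{corollary}

\begin{pf}
Some symbol $e\ne a$ does not end $z$. It neither begins nor ends a forbidden word, so $ue^{n-1}y\in\SF$ for all $u,y\in\SF$. Thus Corollary~\ref{cor:count} applies, and we compute $\lambda$ from the breaks beyond $d$.

Placing $a^n$ under either word gives no such break. Placing $z$ under $a^n$ at $k$ gives the break $k+\rho$, provided that this is at most $n$; the largest of these is $\min(d+\rho,n)$. Placing $z$ under itself at $k>1$ gives agreement through position $d$ iff the suffix $h$ of $g$ starting at $k$ is a prefix of $z$. Since $h$ is shorter than $g$, the word $z$ then has a prefix $ha^xc$ with $c\ne a$. The break is $d+1+x$ if $x<\sigma$, and there is none otherwise. Hence $\lambda=n$ if $\rho\ge\sigma$, and $\lambda=d+1+x^*$ if $\rho<\sigma$.
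\end{pf}

In the notation of \cite{MK06}, we have $\rho=x_1$ and $\sigma=x_q$, and when $\rho<\sigma$ we have $ga=\mathbf{p}_{q-1}$. The iterates of the failure function on $ga$ are the proper suffixes of $ga$ that are states. So the set $\mathcal{X}$ defined there is $\{x\in Y:x\ge\rho\}$, and the two definitions of $x^*$ agree.

For example, let $\cF=\{aaaa,abaa\}$ over three symbols. Then $\lambda=3$, so the states $aaa$ and $aba$ merge, and the Shannon cover has five states while $\GF$ has six. Thus Theorem~\ref{thm:one} does not extend to two words, as observed in \cite{MK06}.

Corollary~\ref{cor:count} includes the irreducible binary systems whose two forbidden words begin with the same symbol. When two binary words begin with different symbols, no edge enters $\epsilon$. Theorem~\ref{thm:merge} still identifies the equivalent states, but we do not determine the Shannon cover in that case, nor for forbidden words of unequal lengths.

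\end{document}
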